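\documentclass{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}

\title{\textbf{Point process simulation of lognormal and other hyperbolically completely monotone L\'evy processes, and a general form of the Jaeger integral}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every hyperbolically completely monotone (HCM) density is the marginal density of a L\'evy process. Examples are the generalised inverse Gaussian (GIG), lognormal, Pareto and heavy-tailed Weibull densities. The L\'evy measure, however, is rarely available in a form that permits simulation. We give an exact shot noise representation for all of these processes. It maps the points of a gamma process to the required jumps, each in finitely many steps, and never evaluates a L\'evy density, a Laplace transform or a Bessel function. It requires samplers for the marginal density and for truncations of a measure read off from its logarithmic derivative; these are elementary in the examples above. For the lognormal process with fixed parameters, the truncated series attains expected uniform error $\epsilon$ on $[0,1]$ at expected cost $O(\log^2(1/\epsilon))$, and no method that lists its jumps can improve this order. The construction rests on a general form of the Jaeger integral, which expresses a L\'evy measure as the flux of a branching process with migration into an absorbing boundary. This formula is also a criterion for infinite divisibility, from which both the HCM and the log-convexity criteria follow. It shows in addition that all negative powers of noncentral chi-square variables, and of normal variables conditioned to be positive, are infinitely divisible.

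\textbf{Keywords:} L\'evy process, lognormal distribution, hyperbolic complete monotonicity, infinite divisibility, Jaeger integral, branching process, shot noise, thinning
\end{abstract}

\section{Introduction}

Heavy-tailed models in continuous time are often specified through a marginal law. One chooses an infinitely divisible density $f$ and works with the L\'evy process $W$ for which $W(1)$ has density $f$. Shot noise simulation \cite{Ros} needs a different object, the L\'evy measure $Q$, and for many classical laws the passage from $f$ to $Q$ is the main difficulty. Thorin \cite{ThP,ThL} proved that the Pareto and lognormal laws are infinitely divisible, and Bondesson \cite{Bon} extended this to all hyperbolically completely monotone (HCM) densities. Their arguments are analytic and do not provide a way to draw a jump. The lognormal L\'evy measure has been approximated numerically \cite{Bon02}, while general samplers such as \cite{Chi,MS,BG} take $Q$, or a mixing measure for it, as their input.

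Godsill and K{\i}ndap \cite{GK} overcame this difficulty for one HCM family, the generalised inverse Gaussian (GIG) densities $f(x)\propto x^{\lambda-1}e^{-(\delta^2/x+\gamma^2x)/2}$. For $\delta>0$ these have
\begin{equation}\label{jaeger}
tQ(dt)=e^{-\gamma^2t/2}\left[\max(0,\lambda)+\frac{2}{\pi^2}\int_0^\infty\frac{e^{-z^2t/(2\delta^2)}}{z|H_{|\lambda|}(z)|^2}\,dz\right]dt ,
\end{equation}
where $H_\nu$ is the Hankel function. For $\lambda\neq0$ they treat $z$ as an auxiliary variable and thin against bounds on $|H_\nu|$. The method is carried over to generalised hyperbolic processes in \cite{KG}. They also note that the integral in (\ref{jaeger}) is the Jaeger integral of diffusive transport. The Bessel functions are special to the GIG family, but we show that the link with transport is not.

The logarithmic derivative of the GIG density is $-\gamma^2/2+(\lambda-1)y+\delta^2y^2/2$ at $y=1/x$. This is the Laplace exponent of a killed Brownian motion with drift. Allowing positive jumps gives
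\begin{equation}\label{mech}
\Psi(y)=-\frac{\gamma^2}{2}+(\lambda-1)y+\frac{\delta^2}{2}y^2+\int_0^\infty\left(e^{-wy}-1+wy\,\I_{w\le w_0}\right)\Pi(dw),
\end{equation}
and the densities satisfying
\begin{equation}\label{score1}
f'(x)/f(x)=\Psi(1/x),\qquad x>0,
\end{equation}
include the whole HCM class. For the lognormal density, $\Pi(dw)$ is a multiple of $w^{-2}dw$.

Our principal result is an exact point process construction for every density satisfying (\ref{score1}) (Theorems \ref{layers} and \ref{exact}). It requires samples from $f$ and from truncations of $\Pi$, together with the masses of those truncations. Otherwise it uses only standard random variates. As in \cite{GK}, the series is infinite and its truncation is the only approximation. For the lognormal process we bound the error and the cost, and prove a matching lower bound (Theorem \ref{cost}). To our knowledge this is the first exact shot noise sampler for that process.

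The underlying formula for $Q$ (Theorem \ref{flux}) holds well beyond (\ref{score1}). The function $1/x$ may be replaced by the extinction function of any continuous-state branching process that dies out in finite time. With this freedom a single theorem yields the infinite divisibility of HCM densities, of log-convex densities \cite{Ste}, and of negative powers of gamma variables. The last of these was a problem of Steutel and Bondesson, solved by Bosch and Simon \cite{BS}. Corollary \ref{LP} extends it to a large class of densities with real zeros, including the noncentral chi-square.

Hitting time interpretations of GIG laws go back to \cite{BBH}. The Markov processes used here were constructed by Vidmar \cite{Vid}. The transform of their passage times, equation (\ref{passage}) below, is essentially due to Duhalde, Foucart and Ma \cite{DFM} in the case of immigration and to Vidmar in general. We repeat the short martingale argument in the form that we need. What we add is its use to identify and to sample the L\'evy measure of a prescribed density.

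Section 2 collects preliminaries. Section 3 proves the general Jaeger formula and its consequences for infinite divisibility. Section 4 derives the simulation method, treating $\delta=0$ and $\delta>0$ in turn. Section 5 gives examples and analyses the lognormal case, and Section 6 discusses scope and limitations.

\section{Shot noise representations and branching processes with migration}

A driftless subordinator with L\'evy measure $Q$ may be written on $[0,1]$ as
\begin{equation}\label{shot}
W(t)=\sum_i J_i\,\I_{V_i\le t},
\end{equation}
where $\{J_i\}$ is a Poisson process with intensity $Q$ and the $V_i$ are independent uniform variables \cite{Ros}. We identify $Q$ through a standard fact \cite[Section XIII.7]{Fel}.

\begin{property}\label{id}
A law on $[0,\infty)$ with Laplace transform $\phi$ is infinitely divisible if and only if $-\phi'/\phi$ is the Laplace transform of a measure. The mass of that measure at zero is the drift, and its restriction to $(0,\infty)$ is $tQ(dt)$.
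\end{property}

A \emph{mechanism} is a function of the form (\ref{mech}) with $\gamma,\delta\ge0$, $\lambda\in\mathbb R$ and $\int(1\wedge w^2)\Pi(dw)<\infty$. The cut-off $w_0>0$ is arbitrary, since changing it only changes $\lambda$. If $\Pi$ is finite we also allow $w_0=0$. Equivalently, $\Psi$ is a mechanism when $\Psi''$ is completely monotone and $\Psi(0+)\le0$. Mechanisms form a convex cone, closed under finite pointwise limits. It contains $\pm y$, the powers $y^\alpha$ with $1\le\alpha\le2$, and the negatives of Bernstein functions. Every mechanism satisfies $|\Psi(y)|\le C(1+y^2)$.

Let $R$ be a second mechanism, with
\begin{equation}\label{grey}
R(0+)=0,\qquad R>0\ \text{on }(0,\infty),\qquad \int_1^\infty\frac{dy}{R(y)}<\infty .
\end{equation}
Its \emph{extinction function} $v$ is defined by $x=\int_{v(x)}^\infty dy/R(y)$. It is a decreasing bijection of $(0,\infty)$ with $v'=-R(v)$, and $v(x)\ge c/x$ for small $x$ and some $c>0$. The scale function $S\ge0$ of $R$ satisfies $\int_0^\infty e^{-uy}S(u)\,du=1/R(y)$ for $y>0$ \cite[Chapter VII]{Ber}. Integrating in $y$ gives
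\begin{equation}\label{xmix}
x=\int_0^\infty e^{-uv(x)}\,\frac{S(u)}{u}\,du .
\end{equation}
For $p\ge1$ the choice $R(y)=py^{1+1/p}$ has $v(x)=x^{-p}$. In particular $R(y)=y^2$ has $v(x)=1/x$ and $S(u)=u$.

Write $\mathcal L_\Psi$ for the generator of the killed L\'evy process with exponent $\Psi$. Thus $\mathcal L_\Psi$ multiplies the function $u\mapsto e^{-uy}$ by $\Psi(y)$.

\begin{property}[{\cite[Theorem 2.1, Remark 2.3 and Corollary 2.5]{Vid}}]\label{cbm}
There is a strong Markov process $U$ on $[0,\infty)$, absorbed at zero, with generator $\mathcal A=\mathcal L_\Psi+u\mathcal L_R$. It is quasi-left-continuous, has no negative jumps and does not explode. If $F$ is bounded and $C^2$ on $[\epsilon,\infty)$ and $\mathcal AF=sF$ there, with $s>0$ and $U_0\ge\epsilon>0$, then $e^{-st}F(U_t)$, stopped when $U$ reaches $\epsilon$, is a martingale.
\end{property}

The constant $-\gamma^2/2$, which is absent in \cite{Vid}, is realised by independent killing at rate $\gamma^2/2$. Functions of $U$ are set to zero after killing. Let $T$ be the time at which $U$ reaches zero, with $T=\infty$ if this never happens. Let $P_u$ be the law of $T$ on $(0,\infty)$ when $U_0=u>0$. Its total mass $|P_u|$ may be less than one.

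\section{The generalised Jaeger integral}

\begin{theorem}\label{flux}
Let $\Psi$ and $R$ be mechanisms, with $R$ satisfying (\ref{grey}). Let $f$ be a positive probability density on $(0,\infty)$ such that
\[
f'(x)/f(x)=\Psi(v(x)),\qquad x>0 .
\]
Then, for $u>0$ and $s\ge0$,
\begin{equation}\label{passage}
\int e^{-st}P_u(dt)=\frac{\int_0^\infty e^{-sx-uv(x)}f(x)\,dx}{\int_0^\infty e^{-sx}f(x)\,dx}.
\end{equation}
Moreover $f$ is infinitely divisible, with zero drift and L\'evy measure given by
\begin{equation}\label{fluxeq}
tQ(dt)=\int_0^\infty P_u(dt)\,\frac{S(u)}{u}\,du .
\end{equation}
\end{theorem}

\begin{proof}
Put $g(x,u)=f(x)e^{-uv(x)}$. With $\mathcal A$ acting on $u$,
\[
\partial_xg=\big(\Psi(v(x))+uR(v(x))\big)g=\mathcal Ag .
\]
For $u>0$ the function $(1+v^2)e^{-uv}$ is bounded. Hence $\partial_xg$ is integrable in $x$, and $g$ has limits at $x=0$ and $x=\infty$. The limit at infinity is zero because $g$ is integrable. The limit at zero also vanishes, since otherwise $f(x)\ge c'e^{cu/x}$ near zero.

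Fix $s>0$ and let $F(u)=\int_0^\infty e^{-sx}g(x,u)\,dx$. This function is bounded and continuous on $[0,\infty)$ and smooth on $(0,\infty)$. The jump integrands in $\mathcal Ag$ are bounded by $C(1\wedge w^2)(1+v^2)g$, so $\mathcal A$ may be taken under the integral. Integration by parts gives $\mathcal AF=sF$ on $(0,\infty)$.

Let $T_\epsilon$ be the hitting time of $\epsilon\in(0,u)$. Property \ref{cbm} gives $F(u)=F(\epsilon)E[e^{-sT_\epsilon}]$. By quasi-left-continuity $T_\epsilon\uparrow T$ as $\epsilon\downarrow0$, which proves (\ref{passage}) for $s>0$. The case $s=0$ follows by monotone convergence.

Now integrate (\ref{passage}) against $S(u)\,du/u$. By (\ref{xmix}) the right side becomes $-\phi'(s)/\phi(s)$, where $\phi$ is the Laplace transform of $f$. The left side becomes the Laplace transform of the right side of (\ref{fluxeq}), a measure with no mass at zero. Property \ref{id} completes the proof.
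\end{proof}

\begin{remark}
When $R(y)=y^2$, equation (\ref{fluxeq}) reads $tQ(dt)=\int P_u(dt)\,du$. This is the flux into the origin at time $t$ from a cloud of particles of initially uniform concentration. For the GIG density $\Pi=0$, and $\sqrt{2U+\delta^2}$ is a Bessel process of dimension $2-2\lambda$, killed at rate $\gamma^2/2$ and absorbed at $\delta$. For $\lambda=0$ the measure $2\pi\,du$ is area in the plane, and we recover Jaeger's problem of diffusion towards an absorbing cylinder. This accounts for the form of (\ref{jaeger}).
\end{remark}

The next two corollaries recover the classical criteria. The first also shows that Section 4 applies to the whole HCM class.

\begin{corollary}\label{hcm}
Every HCM density satisfies (\ref{score1}) for some mechanism $\Psi$. It is therefore infinitely divisible, with $tQ(dt)=\int_0^\infty P_u(dt)\,du$.
\end{corollary}

\begin{proof}
By \cite[Chapter 5]{Bon}, the HCM densities are those of the form $Cx^{\beta-1}h_1(x)h_2(1/x)$ with
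\[
h_i(x)=\exp\Big(-b_ix-\int_{[1,\infty)}\log(1+x/c)\,\Gamma_i(dc)\Big),\qquad b_i\ge0,\quad\int\frac{\Gamma_i(dc)}{c}<\infty .
\]
At $y=1/x$ the logarithmic derivative is
\[
-b_1+(\beta-1)y+b_2y^2-\int\frac{y}{1+cy}\,\Gamma_1(dc)+\int\Big(y-\frac{cy}{c+y}\Big)\Gamma_2(dc).
\]
This is a mechanism, because $y/(1+cy)$ and $cy/(c+y)$ are Bernstein functions.
\end{proof}

\begin{corollary}
Every log-convex density on $(0,\infty)$ is a limit in $L^1$ of densities covered by Theorem \ref{flux}, and hence is infinitely divisible.
\end{corollary}

\begin{proof}
Replace $\log f$ on $(0,\epsilon)$ by a supporting line at $\epsilon$, and multiply the resulting function by $e^{-\epsilon x}$. The product is dominated by $f$ and tends to $f$ as $\epsilon\downarrow0$. We may therefore assume that the logarithmic derivative is $-\kappa-\nu((x,\infty))$ almost everywhere, with $\kappa>0$ and $\nu$ finite.

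Take $v(x)=x^{-p}$ and $\Psi^{(p)}(y)=-\kappa-\int(1-e^{-c^py})\,\nu(dc)$. As $p\to\infty$, $\Psi^{(p)}(x^{-p})$ converges boundedly and almost everywhere to $-\kappa-\nu((x,\infty))$. The functions $\exp\int_0^x\Psi^{(p)}(z^{-p})\,dz$ are at most $e^{-\kappa x}$, so they converge in $L^1$ to a multiple of $f$.
\end{proof}

The freedom to choose $R$ also gives new examples.

\begin{corollary}\label{LP}
Let $Z>0$ have a density proportional to $z^{\alpha-1}\mathcal E(z)$, where $\alpha>0$ and $\mathcal E$ is a Laguerre--P\'olya function whose zeros, if any, are negative:
\[
\mathcal E(z)=e^{bz-cz^2}\prod_n(1+z/c_n)e^{-z/c_n},\qquad b\in\mathbb R,\quad c\ge0,\quad c_n>0,\quad\sum_nc_n^{-2}<\infty .
\]
Then every negative power of $Z$ is infinitely divisible.
\end{corollary}

\begin{proof}
For $q>0$ the density of $Z^{-1/q}$ is proportional to $x^{-q\alpha-1}\mathcal E(x^{-q})$. Put $y=v(x)=x^{-(q+1)}$ and $\theta=q/(q+1)\in(0,1)$. The logarithmic derivative equals
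\[
-(q\alpha+1)y^{1-\theta}-qby+2qc\,y^{1+\theta}+q\sum_n\Big(\frac{y}{c_n}-\frac{y}{c_n+y^\theta}\Big).
\]
Since $c_n+y^\theta$ is a complete Bernstein function, so is $y/(c_n+y^\theta)$ \cite[Proposition 7.1]{SSV}. Each term is thus a mechanism, and Theorem \ref{flux} applies.
\end{proof}

\begin{remark}
The case $\mathcal E(z)=e^{-z}$ is the infinite divisibility proved in \cite{BS}, where self-decomposability is also obtained. The case $\mathcal E(z)=e^{bz-cz^2}$ covers any normal variable conditioned to be positive. It also covers Halphen's type B$^{-1}$ laws, the companions of the GIG laws in Halphen's system.

A noncentral chi-square variable with $2\alpha>0$ degrees of freedom and noncentrality $\xi$ has
\[
\mathcal E(z)\propto e^{-z/2}\sum_{k\ge0}\frac{(\xi z/4)^k}{k!\,\Gamma(k+\alpha)}.
\]
This has the required form by the product formula for $J_{\alpha-1}$, whose zeros are real. For $\xi>0$ the density is not HCM \cite{Sal}. By Brownian subordination, Student's ratio therefore remains infinitely divisible when its denominator is noncentral. In particular, the ratio of a centred normal variable to an independent normal variable of any mean is infinitely divisible.
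\end{remark}

\section{Simulation from the marginal density}

From now on $R(y)=y^2$ and $f$ is a probability density satisfying (\ref{score1}). There are two obstacles to sampling from (\ref{fluxeq}). First, $U$ may have infinitely many jumps, as it does in the lognormal case. Second, a direct simulation of $U$ need never end. We remove the first obstacle by a decomposition into layers, and the second by an auxiliary variable drawn from $f$.

Define
\[
a_+=\lambda+\int_{(0,w_0]}w\,\Pi(dw),\qquad a_-=\begin{cases}0,&\delta=0,\\-\infty,&\delta>0.\end{cases}
\]
As $w_0\downarrow0$ the value of $a_+$ is unchanged and $\lambda\uparrow a_+$. If $\delta=0$ then $a_+>0$. Indeed, when $a_+$ is finite we have $\Psi(y)\le(a_+-1)y$, so the integrable function $f$ is at least $f(1)x^{a_+-1}$ on $(0,1)$. When $\delta=0$ we may therefore choose $w_0$ so that $\lambda\ge0$, and we do so.

Set $w(a)=\infty$ for $a\le\lambda$. On $(\lambda,a_+)$ let $w(a)$ be the non-increasing quantile function that maps Lebesgue measure to $w\,\Pi(dw)$ on $(0,w_0]$. For $a\in(a_-,a_+)$ put
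\begin{align*}
\rho_a(du)&=\Big(1-\frac{u}{w(a)}\Big)_+\frac{du}{u},\qquad
\Pi_a(B)=\Pi\big(B\cap(w_0,\infty)\big)+\int_{\lambda<b<a}\I_{w(b)\in B}\,\frac{db}{w(b)},\\
\Psi_a(y)&=-\frac{\gamma^2}{2}+(a-1)y+\frac{\delta^2}{2}y^2+\int(e^{-wy}-1)\,\Pi_a(dw).
\end{align*}
Thus $\Pi_a$ is a \emph{finite} measure consisting of the largest jumps of $\Pi$. Write $P_u^a$ for the passage law associated with $\Psi_a$.

Since $(e^{-wy}-1+wy)/w=y^2\int_0^\infty e^{-uy}(1-u/w)_+du$, we have
\begin{equation}\label{diff}
\Psi(y)-\Psi_a(y)=y^2\eta_a(y),\qquad\eta_a(y)=\int_a^{a_+}\!\!\int_0^\infty e^{-uy}\Big(1-\frac{u}{w(b)}\Big)_+du\,db .
\end{equation}
Define
\[
\ell_a(x)=\int(e^{-u/x}-e^{-u})\,\rho_a(du),\qquad
r_a(x)=\exp\int_1^x(\Psi-\Psi_a)(1/z)\,dz=\exp\int_a^{a_+}\ell_b(x)\,db .
\]
Frullani's integral gives $\int|e^{-u/x}-e^{-u}|\rho_a(du)\le|\log x|$. The function $r_a$ is increasing, with $r_a(0+)=0$ and $r_a(1)=1$. The function $f_a=f/r_a$ has logarithmic derivative $\Psi_a(1/x)$, so
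\begin{equation}\label{fa}
f_a(x)=C_a\,x^{a-1}e^{-\delta^2/(2x)}\exp\Big(-\int_0^x\Big[\frac{\gamma^2}{2}+\int(1-e^{-w/z})\,\Pi_a(dw)\Big]dz\Big).
\end{equation}
It is integrable near zero by (\ref{fa}), and $f_a\le f$ on $[1,\infty)$. Let $X_a$ have density proportional to $f_a$. Theorem \ref{flux} applies to this density.

\begin{theorem}\label{layers}
For every probability density satisfying (\ref{score1}),
\begin{equation}\label{layereq}
Q(dt)=\int_{a_-}^{a_+}\!\!\int_0^\infty P_u^a(dt)\,\rho_a(du)\,da .
\end{equation}
For $b\in(a_-,a_+)$, the same integral over $a<b$ is the L\'evy measure of $X_b$.
\end{theorem}

\begin{proof}
Let $\phi_a(s)=\int e^{-sx}f_a(x)\,dx$. For $a_-<a_1\le a\le a_2<a_+$ we have $\partial_af_a=\ell_af_a$ for almost every $a$, and $f_a\le f_{a_1}+f_{a_2}$. For $s>0$ the function $e^{-sx}|\log x|(f_{a_1}+f_{a_2})$ is integrable. Hence $\phi_a(s)$ is absolutely continuous in $a$, and Fubini's theorem with (\ref{passage}) gives
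\[
\partial_a\log\phi_a(s)=\int\Big(\int e^{-st}P_u^a(dt)-e^{-u}\Big)\rho_a(du).
\]
Subtract this from the same identity at $s'\in(0,s)$, integrate over $a$, and let $s'\downarrow0$. By monotone convergence,
\[
-\log E[e^{-sX_{a_2}}]+\log E[e^{-sX_{a_1}}]=\int_{a_1}^{a_2}\!\!\iint(1-e^{-st})\,P_u^a(dt)\,\rho_a(du)\,da .
\]

We claim that $X_a\to0$ in probability as $a\downarrow a_-$. If $\delta>0$, then $f_a=x^{a-b}f_b$ for $a<b<\lambda$, and the claim follows on letting $a\to-\infty$. If $\delta=0$, then (\ref{fa}) and $f_a(1)=f(1)$ show that, for each fixed $b\in(0,a_+)$,
\begin{equation}\label{near0}
f(1)\,x^{a-1}\le f_a(x)\le Cx^{a-1},\qquad0<x\le1,\quad0<a\le b .
\end{equation}
So $\int f_a\ge f(1)/a$, while the mass of $f_a$ outside any neighbourhood of zero stays bounded. This proves the claim, and with it the second assertion.

Finally, as $a\uparrow a_+$ we have $f_a\to f$ pointwise, with $f_a\le f_{a_1}+f$. Dominated convergence gives (\ref{layereq}).
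\end{proof}

To sample (\ref{layereq}) we introduce an auxiliary variable $x$ and use the Poisson process of triples $(a,u,x)$ with intensity
\begin{equation}\label{triples}
da\;\rho_a(du)\;e^{-u/x}f(x)\,dx .
\end{equation}
The variable $x$ acts as a time budget, within which we run a space-time Doob transform of the process with mechanism $\Psi_a$.

Between its jumps, and apart from killing, that process is the diffusion $D$ with generator $(u+\delta^2/2)\partial_u^2+(1-a)\partial_u$. Let $\tau$ be the time at which $D$ reaches zero, and put
\[
g_a(z,u)=z^{a-1}e^{-(u+\delta^2/2)/z}.
\]
The generator maps $g_a$ to $\partial_zg_a$. So, for $h<z$, the process $g_a(z-t,D_t)$ stopped at $\tau\wedge h$ is a bounded martingale. We write $\mathrm{Move}(z,u,h)$ for the probability law obtained as follows: take $(t,u')=(\tau\wedge h,D_{\tau\wedge h})$ with $D_0=u$, and weight its law by $g_a(z-t,u')/g_a(z,u)$. Sections \ref{d0} and \ref{dpos} show how to sample it.

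\begin{algorithm}[H]
\caption{Generation of one jump from a triple $(a,u,x)$}\label{one}
\begin{enumerate}
\item Draw $\zeta\in(0,x)$ with $P(\zeta\le z)=r_a(z)/r_a(x)$, see Section \ref{zeta}. Set $z=x$.
\item Draw $h$ from the exponential law of rate $|\Pi_a|$, with $h=\infty$ if $\Pi_a=0$. Draw $(t,u')\sim\mathrm{Move}(z,u,\min(h,z-\zeta))$. Replace $(z,u)$ by $(z-t,u')$.
\item If $u=0$, return the jump $x-z$. Otherwise, if $z=\zeta$, reject the triple and stop.
\item Draw $w\sim\Pi_a/|\Pi_a|$. With probability $e^{-w/z}$ replace $u$ by $u+w$. Go to step 2.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Generation of the L\'evy process with marginal density $f$}\label{all}
\begin{enumerate}
\item Generate the points $(a_i,\xi_i)$ of a standard gamma process on $(a_-,a_+)$, with intensity $da\,e^{-\xi}d\xi/\xi$.
\item For each $i$, draw $x_i\sim f$ and set $u_i=\xi_ix_i$. Keep $(a_i,u_i,x_i)$ with probability $(1-u_i/w(a_i))_+$.
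\item Apply Algorithm \ref{one} independently to each remaining triple.
\item Attach independent uniform times to the returned jumps and form (\ref{shot}).
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{exact}
Let $f$ be a probability density satisfying (\ref{score1}), for instance any HCM density. Algorithm \ref{one} terminates almost surely. The jumps returned by Algorithm \ref{all} form a Poisson process with intensity $Q$. Consequently the full series (\ref{shot}) is the L\'evy process whose value at time one has density $f$.
\end{theorem}

\begin{proof}
Regard $x-z$ as elapsed time. Step 4 is performed at the points of a Poisson process of finite rate $|\Pi_a|$, and elapsed time cannot exceed $x$. So the algorithm terminates.

Condition on $\zeta$. Consider paths that start at $u$, jump by $w_1,\dots,w_n$ at times $t_1<\dots<t_n$, and are absorbed at time $t<x-\zeta$. For the process with mechanism $\Psi_a$, the jumps and the absence of killing contribute the factor
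\[
e^{-(\gamma^2/2+|\Pi_a|)t}\prod_j\Pi_a(dw_j)\,dt_j .
\]
For the algorithm, the thinning in step 4 gives instead
\[
\exp\Big(-\int_{x-t}^x\!\int e^{-w/z}\,\Pi_a(dw)\,dz\Big)\prod_je^{-w_j/(x-t_j)}\,\Pi_a(dw_j)\,dt_j .
\]
In the algorithm each diffusive stretch is also weighted by the ratio of the values of $g_a$ at its end and its start. Since $g_a(z,u)e^{-w/z}=g_a(z,u+w)$, these ratios and the factors $e^{-w_j/(x-t_j)}$ telescope to $g_a(x-t,0)/g_a(x,u)$. By (\ref{fa}), the likelihood ratio of the algorithm to the process is therefore
\[
\frac{g_a(x-t,0)}{g_a(x,u)}\exp\Big(\int_{x-t}^x\Big[\frac{\gamma^2}{2}+\int(1-e^{-w/z})\,\Pi_a(dw)\Big]dz\Big)=\frac{f_a(x-t)}{f_a(x)e^{-u/x}} .
\]
The event $\zeta<x-t$ has probability $r_a(x-t)/r_a(x)$, and $f_ar_a=f$. Hence the returned jump has the sub-probability law
\begin{equation}\label{kernel}
\frac{f(x-t)}{f(x)e^{-u/x}}\,\I_{t<x}\,P_u^a(dt).
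\end{equation}

The substitution $u=\xi x$ shows that step 2 of Algorithm \ref{all} produces the intensity (\ref{triples}). By the marking theorem, the returned jumps form a Poisson process whose intensity is the integral of (\ref{kernel}) against (\ref{triples}). Since $\int_t^\infty f(x-t)\,dx=1$, this is (\ref{layereq}).
\end{proof}

\subsection{Simulation of the diffusion step with $\delta=0$}\label{d0}

Here $a>0$. Write $G_b$ for a gamma variate with shape $b$ and unit rate.

\begin{algorithm}[H]
\caption{Generation from $\mathrm{Move}(z,u,h)$ when $\delta=0$}\label{move}
\begin{enumerate}
\item Set $\tau=u/(G_a+u/z)$. If $\tau\le h$, return $(\tau,0)$.
\item Otherwise draw $K\sim\mathrm{Poisson}\big(u(1/h-1/\tau)\big)$ and return $\big(h,\;h(1-h/\tau)\,G_{1+a+K}\big)$.
\end{enumerate}
\end{algorithm}

To verify this, note that $2D$ is a squared Bessel process of dimension $2-2a$. The density of $\tau$ and the transition density before absorption are \cite{GY}
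\[
p_u(t)=\frac{u^at^{-a-1}e^{-u/t}}{\Gamma(a)},\qquad
q_h(u,u')=\frac1h\Big(\frac{u}{u'}\Big)^{a/2}e^{-(u+u')/h}I_a\Big(\frac{2\sqrt{uu'}}{h}\Big).
\]
Weight the whole path by
\[
\frac{g_a(z-\tau,0)}{g_a(z,u)}\,\I_{\tau<z}=(1-\tau/z)^{a-1}e^{u/z}\,\I_{\tau<z}.
\]
The substitution $G=u/t-u/z$ shows that $p_u$, so weighted, is the density of $u/(G_a+u/z)$. In particular the weight has mean one for every $(z,u)$. By the Markov property, its conditional expectation at time $\tau\wedge h$ is the weight that defines Move.

The weight depends only on $\tau$. So, given $\tau>h$ and the value of $\tau$, the density of $D_h$ is still proportional to $q_h(u,u')p_{u'}(\tau-h)$. Expanding $I_a$, this is proportional to
\[
\sum_{k\ge0}\frac{(u/h^2)^k\,(u')^{k+a}}{k!\,\Gamma(k+a+1)}\,e^{-u'/c},\qquad c=h(1-h/\tau).
\]
This is the mixture in step 2, because $uc/h^2=u(1/h-1/\tau)$.

\subsection{Simulation of the diffusion step with $\delta>0$}\label{dpos}

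Here we use the Poisson rejection method of Beskos and Roberts \cite{BR}, which was applied to passage times in \cite{HZ}. The process $Y=\sqrt{2D+\delta^2}$ has unit diffusion coefficient and drift $(\frac12-a)/Y$, which is bounded until $Y$ reaches $\delta$. Put $c=(a^2-\frac14)/2$ and $t=\tau\wedge h$. By Girsanov's theorem, the stopped process has density $(Y_t/Y_0)^{1/2-a}\exp(-c\int_0^tY_s^{-2}ds)$ relative to stopped Brownian motion. After weighting by $g_a$, the density is proportional to $A_1A_2$, where
\[
A_1=(z-t)^{a-1}\,Y_t^{1/2-a}\exp\Big(-\frac{Y_t^2}{2(z-t)}+\frac{|c|t}{\delta^2}\Big),\qquad
A_2=\exp\Big(-\int_0^t\Big[\frac{c}{Y_s^2}+\frac{|c|}{\delta^2}\Big]ds\Big).
\]
The first factor is bounded by the elementary constant
\[
M=\max\{z^{a-1},(z-h)^{a-1}\}\;e^{|c|h/\delta^2}\max_{y\ge\delta}y^{1/2-a}e^{-y^2/(2z)} .
\]
The integrand in $A_2$ lies in $[0,2|c|/\delta^2]$. Hence $A_2$ is the probability that a unit rate Poisson process on $[0,t]\times[0,2|c|/\delta^2]$ has no point below the graph of the integrand.

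We propose Brownian paths until one passes both this test and an independent test of probability $A_1/M$. We then return $(t,(Y_t^2-\delta^2)/2)$. Each proposal is needed at only finitely many times. Its hitting time of $\delta$ is $(Y_0-\delta)^2/N^2$ with $N$ standard normal. Given that time, $Y-\delta$ is the modulus of a three-dimensional Brownian bridge ending at the origin. So the step is exact and terminates almost surely.

\subsection{Sampling the rejection level}\label{zeta}

By (\ref{diff}), $r_a(1/y)/r_a(x)=\exp(-\int_{1/x}^y\eta_a)$. Thus $1/\zeta$ is the first point after $1/x$ of a Poisson process with intensity
\[
\eta_a(y)=\frac{(\lambda-a)_+}{y}+\frac12\int E[e^{-ywB}]\,w^2\,(\Pi-\Pi_a)(dw),\qquad B\sim\mathrm{Beta}(1,2).
\]
The two terms are simulated independently and the earlier point is taken. The first term is sampled by inversion. For the second, generate candidates $y$ at the finite rate $\frac12\int w^2(\Pi-\Pi_a)(dw)$. For each one draw $B$, draw $w$ with law proportional to $w^2(\Pi-\Pi_a)(dw)$, and accept with probability $e^{-ywB}$. Neither $r_a$ nor $f_a$ is ever evaluated.

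\section{Examples and computational cost}

The measure $\Pi$ is read off from $\Psi''(y)=\delta^2+\int e^{-wy}w^2\,\Pi(dw)$. In the following table $0<q<1$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Law & $f(x)$, up to a constant & $\Pi(dw)/dw$\\
\hline
GIG, including $\lambda=0$ & $x^{\lambda-1}e^{-(\delta^2/x+\gamma^2x)/2}$ & $0$\\
Pareto and $F$ & $x^{\alpha-1}(1+x)^{-b}$ & $be^{-w}$\\
Weibull and generalised gamma & $x^{\alpha-1}e^{-x^q}$ & $q(1-q)\,w^{q-2}/\Gamma(q)$\\
Fr\'echet and inverse generalised gamma & $x^{-\alpha-1}e^{-x^{-q}}$ & $q^2(1+q)\,w^{-2-q}/\Gamma(1-q)$\\
Lognormal & $x^{-1}e^{-(\log x-\mu)^2/(2\sigma^2)}$ & $\sigma^{-2}w^{-2}$\\
\hline
\end{tabular}
\end{center}

In the first two rows take $w_0=0$. Then $w(a)=\infty$ and $\zeta=xV^{1/(\lambda-a)}$, with $V$ uniform. In the other rows all the required truncations of $\Pi$ are power laws. The fourth row gives an explanation in terms of processes for the infinite divisibility of $G_b^{\,\xi}$ with $\xi<-1$, as asked for in \cite[Section 2]{BS}.

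\subsection{The lognormal process}

Here $\Psi(y)=-y+\sigma^{-2}y(\mu+\log y)$. With $\gamma_E$ denoting Euler's constant,
\[
\int_0^\infty(e^{-wy}-1+wy\,\I_{w\le w_0})\,\frac{dw}{w^2}=y\log y+(\gamma_E-1+\log w_0)\,y .
\]
Choosing $w_0=e^{\mu+1-\gamma_E}$ therefore gives $\lambda=\gamma=\delta=0$, $(a_-,a_+)=(0,\infty)$, and
\[
w(a)=w_0e^{-\sigma^2a},\qquad|\Pi_a|=\frac{1}{\sigma^2w(a)} .
\]
The variate $w$ is $w(a)/V$ in step 4 of Algorithm \ref{one}, and $w(a)V$ in Section \ref{zeta}.

Let $\beta(a)=\min(a/2,1)$. Let $W_\epsilon$ be the part of the series (\ref{shot}) that comes from triples with $a>\epsilon$ and $u^{\beta(a)}>\epsilon$. We count one operation for each arithmetic step, elementary function evaluation, and uniform, normal, gamma or Poisson variate. Such variates can be generated at expected cost bounded uniformly in their parameters \cite{Dev}. Write $\|\cdot\|$ for the supremum norm on $[0,1]$.

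\begin{theorem}\label{cost}
Let $W$ be the lognormal L\'evy process and $L=\log(1/\epsilon)$. There are constants $C,c,\epsilon_0>0$, depending only on $\mu$ and $\sigma$, such that for $0<\epsilon<\epsilon_0$:
\begin{enumerate}
\item[(i)] $E\|W-W_\epsilon\|\le C\epsilon L$;
\item[(ii)] $W_\epsilon$ can be generated with at most $CL^2$ operations on average;
\item[(iii)] any c\`adl\`ag process $W'$, coupled with $W$ so that $E\|W-W'\|\le\epsilon$, has at least $cL^2$ jumps on average.
\end{enumerate}
\end{theorem}

In particular, for small $\epsilon$ the process $W_{\epsilon^2}$ has expected error at most $\epsilon$, and its cost is of the optimal order.

\begin{proof}
We begin with two estimates. For $a\le2$, (\ref{near0}) shows that the density of $X_a$ is at most $Cax^{a-1}$ on $(0,1]$ and at most $Caf(x)$ on $[1,\infty)$. Thus $E[X_a]\le Ca$ and $E[X_a^{-a/2}]\le C$. For $a\ge2$ the ratio $f_a/f_2$ is increasing, so $E[X_a^{-1}]\le E[X_2^{-1}]$. By (\ref{passage}) with $s=0$,
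\[
1-|P_u^a|=E[1-e^{-u/X_a}]\le C\min(1,u^{\beta(a)}),\qquad a,u>0 .
\]
Let $\Theta$ be the elapsed time $x-z$ when Algorithm \ref{one} stops, and let $m$ be the mean of $f$. If a jump $t$ is returned then $\Theta=x-(x-t)$, and otherwise $\Theta\le x$. Hence, by (\ref{kernel}),
\begin{equation}\label{key}
\begin{aligned}
\Delta(a,u):=\int E[\Theta]\,e^{-u/x}f(x)\,dx&\le m-\int P_u^a(dt)\int_t^\infty(x-t)f(x-t)\,dx\\
&=m(1-|P_u^a|)\le C\min(1,u^{\beta(a)}).
\end{aligned}
\end{equation}

(i) The error is the sum of the omitted jumps. By Theorem \ref{layers}, those with $a\le\epsilon$ have total mean $E[X_\epsilon]\le C\epsilon$. A returned jump equals $\Theta$, so by (\ref{key}) the other omitted jumps have total mean at most
\[
\int_\epsilon^\infty\!\!\int_{u<w(a),\ u^{\beta(a)}\le\epsilon}\Delta(a,u)\,\frac{du}{u}\,da\le C\int_\epsilon^2\frac{\epsilon}{a}\,da+C\int_2^\infty\min(\epsilon,w(a))\,da\le C\epsilon L .
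\]

(ii) Put $A=\max(2,(L+\log w_0)/\sigma^2)$. All retained pairs $(a,u)$ lie in the region
\[
\epsilon<a\le A,\qquad\epsilon^{1/\beta(a)}<u<\max(1,w_0).
\]
This region has mass $O(L^2)$ under $da\,du/u$. A Poisson process with this intensity is elementary to generate, since $\log u$ is uniform given $a$, and the marginal intensity of $a$ is piecewise of the form $c_1+c_2/a$. Draw $x\sim f$ for each point and keep it with probability $(1-u/w(a))_+e^{-u/x}$. This gives the required triples.

A run of Algorithm \ref{one} performs step 2 once more often than step 4. By optional stopping, the mean number of visits to step 4 is $|\Pi_a|E[\Theta]$. Triples with $a\le2$ contribute $O(L^2)$ visits in total, since $|\Pi_a|$ and $\Delta$ are bounded there. By (\ref{key}), the others contribute at most
\[
\int_2^A|\Pi_a|\int_0^{w(a)}Cu\,\frac{du}{u}\,da\le\frac{CA}{\sigma^2}=O(L).
\]

It remains to count the candidates used for $\zeta$. In the variable $q=w(a)y$ they arrive at rate $1/(2\sigma^2)$, starting from $q_0=w(a)/x\le w_0/x$. Accepted candidates have intensity $E[e^{-qVB}]/(2\sigma^2)$. The density of $VB$ tends to infinity at zero, so this intensity is at least $2/q$ beyond some $q_1$ depending only on $\sigma$. The first accepted point thus has mean at most $2\max(q_0,q_1)$. The mean number of candidates is at most $C(1+1/x)$, which is integrable against $f$. Their total cost is again $O(L^2)$.

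(iii) Considering only paths of $U$ without jumps gives $P_u^a(dt)\ge e^{-|\Pi_a|t}P(u/G_a\in dt)$. Insert this into (\ref{layereq}) and apply Jensen's inequality:
\[
Q(dt)\ge\frac{dt}{t}\int_0^\infty e^{-|\Pi_a|t}\,E\Big[\Big(1-\frac{tG_a}{w(a)}\Big)_+\Big]da
\ge\frac{dt}{t}\int_0^\infty e^{-t/(\sigma^2w(a))}\Big(1-\frac{at}{w(a)}\Big)_+da .
\]
If $a\le\log(1/t)/(2\sigma^2)$ then $w(a)\ge w_0\sqrt t$, and for small $t$ the last integrand is at least $1/2$. So the number of jumps of $W$ exceeding $4\epsilon$ is Poisson with mean at least $c'L^2$. For small $\epsilon$ it exceeds half its mean with probability at least $3/4$. With probability at least $1/2$ we have $\|W-W'\|\le2\epsilon$, and then $W'$ must jump at the time of each such jump. Both events hold with probability at least $1/4$, which proves (iii).
\end{proof}

\section{Discussion}

The jumps of an HCM L\'evy process can be generated from the logarithmic derivative of its marginal density, without first computing the L\'evy measure. Replacing each jump $J_i$ by a normal variate with mean $\mu_WJ_i$ and variance $\sigma_W^2J_i$ gives the corresponding variance-mean mixture, such as the normal-lognormal L\'evy process. The conditionally Gaussian models proposed in \cite{GK,KG} therefore extend from the GIG family to the whole HCM class.

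Some limits of these results should be stated. Theorem \ref{flux} gives infinite divisibility and the L\'evy measure, but not Bondesson's stronger conclusion that HCM laws are generalised gamma convolutions. The algorithms cover $R(y)=y^2$, so for the further examples in Corollary \ref{LP} we have a formula for $Q$ but no sampler. Cost has been analysed only for the lognormal process with fixed parameters, in exact real arithmetic, and no numerical experiments are reported. In particular, the step in Section \ref{dpos} has not been tuned, and we do not claim that it is faster than the method of \cite{GK} in the GIG case.

\begin{thebibliography}{99}
\bibitem{BBH} O. Barndorff-Nielsen, P. Bl{\ae}sild and C. Halgreen, First hitting time models for the generalized inverse Gaussian distribution, \emph{Stochastic Process. Appl.} 7 (1978), 49--54.
\bibitem{BG} D. Bernaciak and J. E. Griffin, A general purpose approximation to the Ferguson--Klass algorithm for sampling from L\'evy processes without Gaussian components, arXiv:2407.01483.
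\bibitem{Ber} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{BR} A. Beskos and G. O. Roberts, Exact simulation of diffusions, \emph{Ann. Appl. Probab.} 15 (2005), 2422--2444.
\bibitem{Bon} L. Bondesson, \emph{Generalized Gamma Convolutions and Related Classes of Distributions and Densities}, Lecture Notes in Statistics 76, Springer, 1992.
\bibitem{Bon02} L. Bondesson, On the L\'evy measure of the lognormal and the logCauchy distributions, \emph{Methodol. Comput. Appl. Probab.} 4 (2002), 243--256.
\bibitem{BS} P. Bosch and T. Simon, On the self-decomposability of the Fr\'echet distribution, arXiv:1302.3097.
\bibitem{Chi} Z. Chi, On exact sampling of nonnegative infinitely divisible random variables, \emph{Adv. Appl. Probab.} 44 (2012), 842--873.
\bibitem{Dev} L. Devroye, \emph{Non-Uniform Random Variate Generation}, Springer, 1986.
\bibitem{DFM} X. Duhalde, C. Foucart and C. Ma, On the hitting times of continuous-state branching processes with immigration, arXiv:1310.7401.
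\bibitem{Fel} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{GK} S. Godsill and Y. K{\i}ndap, Point process simulation of generalised inverse Gaussian processes and estimation of the Jaeger integral, arXiv:2105.09429.
\bibitem{GY} A. G\"oing-Jaeschke and M. Yor, A survey and some generalizations of Bessel processes, \emph{Bernoulli} 9 (2003), 313--349.
\bibitem{HZ} S. Herrmann and C. Zucca, Exact simulation of the first-passage time of diffusions, \emph{J. Sci. Comput.} 79 (2019), 1477--1504.
\bibitem{KG} Y. K{\i}ndap and S. Godsill, Point process simulation of generalised hyperbolic L\'evy processes, \emph{Stat. Comput.} 34 (2024).
\bibitem{MS} J.-F. Mai and M. Scherer, Subordinators which are infinitely divisible w.r.t.\ time: construction, properties, and simulation of max-stable sequences and infinitely divisible laws, arXiv:1810.06379.
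\bibitem{Ros} J. Rosi\'nski, Series representations of L\'evy processes from the perspective of point processes, in \emph{L\'evy Processes: Theory and Applications}, Birkh\"auser, 2001, 401--415.
\bibitem{Sal} D. S. P. Salazar, A Bessel-zero obstruction to hyperbolic complete monotonicity of noncentral chi-square densities, arXiv:2606.22066.
\bibitem{SSV} R. L. Schilling, R. Song and Z. Vondra\v{c}ek, \emph{Bernstein Functions}, 2nd ed., De Gruyter, 2012.
\bibitem{Ste} F. W. Steutel, \emph{Preservation of Infinite Divisibility under Mixing and Related Topics}, Mathematical Centre Tracts 33, Amsterdam, 1970.
\bibitem{ThP} O. Thorin, On the infinite divisibility of the Pareto distribution, \emph{Scand. Actuar. J.} (1977), 31--40.
\bibitem{ThL} O. Thorin, On the infinite divisibility of the lognormal distribution, \emph{Scand. Actuar. J.} (1977), 121--148.
\bibitem{Vid} M. Vidmar, Continuous-state branching processes with spectrally positive migration, arXiv:2107.05102.
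\end{thebibliography}

\end{document}
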